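\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example (TDC)}
\newtheorem*{assumption}{Assumption}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\epsilon}

\title{Competition-Based Control of the False Discovery Rate:\\ how much of the +1 is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective SeqStep+ adds 1 to the number of knockoff wins. Rajchert and Keich bounded how far this constant can be lowered at a fixed FDR level $\alpha$, and left smaller reductions open. We determine the possible reduction up to a factor independent of $\alpha$. For knockoff+ with $\alpha\le1/2$, it is of order $\alpha\ep^{1/3}$ if $1/\alpha$ exceeds the nearest integer by $\ep>0$, and of order $\alpha\ep^{1/4}$ if it falls short by $\ep$.
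\end{abstract}

\section{Introduction}

When many hypotheses are tested together, one usually asks that the false discovery rate (FDR) be at most a given $\alpha\in(0,1)$ \cite{bh}. The FDR is the expectation of the false discovery proportion (FDP), the fraction of true nulls among the discoveries, taken to be 0 when there are none.

Barber and Cand\`es \cite{bc} proposed the following procedure for ordered hypotheses with p-values $p_1,\dots,p_n$. Fix $c\in(0,1)$. Call hypothesis $j$ a \emph{target win} if $p_j\le c$ and a \emph{decoy win} otherwise, and let $T_k$ and $D_k$ count the two kinds of wins among the first $k$ hypotheses. For $t\in(0,1]$, the procedure $SSS_t+$ reports the target wins among the first $K_t$ hypotheses, where
\begin{equation}\label{Kt}
K_t={\max}_0\Big\{1\le k\le n:\ \frac{D_k+t}{T_k\vee1}\le\frac{1-c}{c}\,\alpha\Big\}
\end{equation}
and $\max_0\emptyset=0$. Their Selective SeqStep+ (SSS+) has $t=1$. With $c=1/2$ it is the selection rule of knockoff+ and of target-decoy competition (TDC) \cite{eg,he}.

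We say that $SSS_t+$ \emph{controls the FDR} if its FDR is at most $\alpha$, for every $n$, whenever the following holds.

\begin{assumption}
The true null p-values are independent of one another and of the false null p-values, and satisfy $P(p_j\le c)\le c$.
\end{assumption}

Control for $t=1$ goes back to \cite{bc,he}. He et al.\ \cite{he} also showed that no $t<1$ works at all levels. Rajchert and Keich \cite{rk} asked what happens when $\alpha$ and $c$ are fixed. For $c\le1/2$ and $\frac{1-c}{c}\alpha=a/b<1$ in lowest terms, they showed that only the values $t=1-u/b$ with integer $u$ matter. Their main theorem states that control fails for $u\ge a$. They left open the range $1\le u<a$, irrational levels, and $c>1/2$. More recently, Ramdas \cite{ram} used e-closure to enlarge the discovery list of SSS+. His procedure has a different form, and we know of no published work that settles which constants can be used in \eqref{Kt}.

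To describe our answer, write
\[
q=1-c,\qquad \rho=c/q,\qquad \beta=\rho/\alpha,\qquad t=1-\theta/\beta .
\]
In the rational case $\beta=b/a$ and $\theta=u/a$, so the theorem of \cite{rk} concerns $\theta\ge1$.

A \emph{resonance} is a fraction $f/d$ in lowest terms with $d\rho\le1$. For $c=1/2$ the resonances are the integers, and for $c>1/2$ there are none. If $c\le1/2$, let $f/d$ be a resonance nearest to $\beta$, and put $\ep=\beta-f/d$. Define $\omega=1$ if $c>1/2$ or $\ep=0$, and otherwise
\begin{equation}\label{omega}
\omega=\begin{cases}
\ep^{1/3}, & d\rho=1,\ \ep>0,\\
|\ep|^{1/4}, & d\rho=1,\ \ep<0,\\
\ep\log(1/\ep), & d\rho<1,\ \ep>0,\\
|\ep|^{1/2}, & d\rho<1,\ \ep<0.
\end{cases}
\end{equation}

We show that control is lost when $\theta$ is of order $\omega$, with constants that depend only on $c$. Theorem \ref{control} proves finite-sample control for $\theta\le\kappa_c\omega$. Theorem \ref{fail} proves failure for $\theta\ge C_c\omega$, provided $\alpha$ is not too large. Under the same proviso it also weakens the condition $u\ge a$ of \cite{rk} to $u\ge a/2$.

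Throughout, $C$ denotes a large constant that depends only on $c$ and may change from line to line. Subscripts show further dependence, and $x\asymp y$ means $x/C\le y\le Cx$.

\section{Rejection Thresholds as Staircases}

For $j\ge1$ let
\[
g_j=\lceil\beta j-\theta\rceil,\qquad e_j=\beta j-g_j .
\]
Thus $e_j$ is the largest number that is at most $\theta$ and congruent to $\beta j$ modulo 1. The discoveries do not change if the inequality in \eqref{Kt} is replaced by $T_k\ge g_{D_k+1}$. When this holds we say that $k$ \emph{passes}.

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ Bernoulli($c$) variables, and let $X_i=\xi_1+\dots+\xi_i$. The points $(X_i,i-X_i)$, $i\ge0$, form a lattice path. We call the first coordinate the \emph{column} and the second the \emph{row}.

A \emph{staircase} is a nondecreasing sequence $\gamma_0,\gamma_1,\dots$ of nonnegative integers. Let $\tau$ be the last time the path is in the region $\{(x,j):j\le\gamma_x\}$. We only consider staircases with $\tau<\infty$ almost surely. At time $\tau$ the path is at one of the points $(x,\gamma_x)$. We call these points \emph{exits} and identify each with its time $x+\gamma_x$. If $z_i$ is the number of exits strictly before time $i$, then the path is in the region at time $i$ exactly when $X_i\ge z_i$.

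The \emph{rank} of an exit is the number of earlier exits in its row. An exit of rank $o$ in row $j\ge1$ has \emph{excess} $e_j-o$, and exits in row 0 have excess $-1$. Let $J$, $O$ and $e$ be the row, rank and excess of $\tau$. Put
\[
G=E\Big(\frac{e^+}{J\vee1}\Big),\qquad H=E\Big(\frac{e^-\wedge1}{J\vee1}\Big).
\]

\begin{lemma}\label{reduce}
(a) If $\theta\le\rho/2$ and $2G\le cH$ for every staircase, then $SSS_t+$ controls the FDR.

(b) Suppose a staircase has no exit in row 0, has at most $\lfloor\beta\rfloor$ exits in each row, and satisfies $E(e/J)>0$. Then the FDR exceeds $\alpha$ for some finite list with i.i.d.\ uniform true null p-values and all false null p-values equal to $c$.
\end{lemma}

\begin{example}
Let $c=1/2$, $\alpha=0.1$ and $t=0.9$, so that $e_j=1$ for all $j$. The construction of \cite{rk} corresponds to two exits in every row $j\ge1$. Their excesses are 1 and 0, so part (b) recovers the failure of control.
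\end{example}

The identity \eqref{bias} below is a form of the exchangeability argument of He et al.\ \cite{he}. The idea of placing true nulls where the threshold is just met comes from \cite{rk}.

\begin{proof}[Proof of Lemma \ref{reduce}]
Let $V_j$ be the number of ones before the $j$th zero of $(\xi_i)$. Given $v_j\in\mathbb Z\cup\{\infty\}$ for $j\ge1$, define
\[
J'={\max}_0\{j:V_j\ge v_j\},\qquad \gamma_x={\max}_0\{j:v_j\le x+1\}.
\]
These will be finite in both applications. The path leaves row $j$ in column $V_{j+1}$. So for this staircase $J=\max_0\{j:V_{j+1}+1\ge v_j\}$. When $J\ge1$ we have $O\le V_{J+1}+1-v_J$, with equality if $1=v_1\le v_2\le\cdots$.

The increments of $(V_j)$ are i.i.d., and the negative binomial formula gives $xP(V_j=x)=\rho jP(V_{j+1}+1=x)$. Summing over the values of $(J',V_{J'})$, we get
\begin{equation}\label{bias}
E\Big(\frac{V_{J'}}{g_{J'}+V_{J'}-v_{J'}}\Big)
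=\rho E\Big(\frac{J}{g_J+V_{J+1}+1-v_J}\Big)
\le\alpha E\Big(\frac{\beta J}{\beta J-e}\Big),
\end{equation}
where ratios with $J'=0$ or $J=0$ are read as 0.

(a) The label of a true null can be generated by forcing a decoy win with probability $1-P(p_j\le c)/c$, and otherwise tossing a $c$-coin. Condition on the forced wins and on the false null labels. Forced decoy wins are never reported, so we may count them as false nulls. The remaining true null labels are an initial segment of $(\xi_i)$.

Among the first $k$ hypotheses, let $N_k$ count the true nulls, and let $T'_k$ and $D'_k$ count the false null target and decoy wins. Let $k_j$ be the least $k$ with
\[
N_k-(j-1)+T'_k\ge g_{j+D'_k}.
\]
Put $v_j=N_{k_j}-(j-1)$, or $v_j=\infty$ if there is no such $k$. Then $V_j\ge v_j$ says that at most $j-1$ true null decoy wins occur up to $k_j$, and this implies that $k_j$ passes.

Suppose there is a discovery, and let $j-1$ be the number of true null decoy wins up to $K_t$. Then $k_j\le K_t$, so $J'\ge j$ and there are at most $V_{J'}$ false discoveries. As $k_{J'}$ passes, there are at least $T'_{k_{J'}}\ge g_{J'}-v_{J'}$ true discoveries. Hence the FDR is at most the left side of \eqref{bias}. Using $e\le\theta\le\beta/2$, and $J+1/\beta\le J/c$ for $J\ge1$, we obtain
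\[
\beta\Big(\frac{\mathrm{FDR}}{\alpha}-1\Big)\le E\Big(\frac{e}{J-e/\beta};J\ge1\Big)-\beta P(J=0)\le2G-cH .
\]

(b) Let row $j$ have $n_j$ exits, and put $v_j=1+\sum_{l<j}n_l$. These $v_j$ generate the given staircase. In an infinite list, put true nulls at position $g_1$ and in the blocks $\{g_j+j,\dots,g_j+j+n_j\}$, $j\ge1$. The blocks are disjoint because $n_j\le\lfloor\beta\rfloor\le g_{j+1}-g_j$.

The $j$th decoy win is true null number $V_j+j$, and $v_j+j-1$ true nulls precede block $j$. So the position just before this win passes exactly when $V_j\ge v_j$. This happens for finitely many $j$, because $J'\le J$. If $J'=j\ge1$, then $V_j\le V_{j+1}<v_{j+1}$. The $j$th decoy win therefore lies in block $j$, and there are $g_j+V_j-v_j$ discoveries.

The FDR thus equals each of the three expressions in \eqref{bias}. Since $1/(1-x)\ge1+x$ for $x<1$, it is at least $\alpha+\alpha E(e/J)/\beta>\alpha$. Finally, the FDP of the list truncated at $n$ is almost surely eventually equal to that of the infinite list. Bounded convergence completes the proof.
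\end{proof}

\section{When the FDR Is Controlled}

\begin{theorem}\label{control}
For every $c\in(0,1)$ there is $\kappa_c>0$ such that, for all $\alpha\in(0,1)$, $SSS_t+$ controls the FDR whenever $0\le\theta\le\kappa_c\omega$.
\end{theorem}

The proof shows that no staircase can concentrate $\tau$ on the exits with positive excess. It uses Lemmas \ref{tilt}--\ref{windows}, which are stated and proved in the supplementary. For a set of times $A$ and $N\ge1$, write
\[
m_N(A)=E\Big(\frac{1\{\tau\in A\}}{J\vee N}\Big),\qquad m_N=E\Big(\frac1{J\vee N}\Big).
\]

\begin{proof}[Proof of Theorem \ref{control}]
We take $\kappa_c\le\rho/2$, fix a staircase, and check that $2G\le cH$. If $\ep=0$, then $\theta<1/d$ gives $e_j\le0$ for all $j$, so $G=0$.

In the other cases we will choose $\eta_0\le1/8$, depending only on $c$, and require $\theta\le\eta_0$. Call an exit \emph{bad} if its excess is below $-\eta_0$, and \emph{good} otherwise. Let $\U$ be the set of bad exits. Then $m_N(\U)\le H/\eta_0$ for every $N$. Good exits lie in distinct rows. If the rows of two good exits differ by $l$, then $l\beta$ is within $2\eta_0$ of an integer, and their times differ by at least $l+1$.

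\medskip\noindent\emph{Near a resonance.}
Let $0<|\ep|<\ep_0$ and $\theta\le\kappa\omega$. We choose $\kappa$ small and then $\ep_0$ small. The constants $C$ in this part depend on neither. Put
\[
\eta_0=\frac1{8d},\qquad N=\Big\lfloor\frac1{2d|\ep|}\Big\rfloor .
\]
For $1\le l<d$, the distance from $l\beta$ to the integers is at least $1/d-d|\ep|>2\eta_0$. So good exits are at least $d+1$ apart in time.

Let $\I$ be the set of good exits in rows $j\le N$, and let $\pi_0=P(\tau\in\I)$. An excess in row $j\ge1$ lies in $j\ep+\frac1d\mathbb Z$. On $\I$ it must therefore equal $j\ep$.

Let $\theta_1=\kappa_1|\ep|^{1/4}$ if $d\rho=1$, and $\theta_1=\kappa_1|\ep|^{1/2}$ if $d\rho<1$. Let $A$ consist of the exits in rows $j>N$ whose excess is in $[-\theta_1,\theta_1]$. In these rows $j\ep$ is within $\theta_1$ of $\frac1d\mathbb Z$. Among any $N$ consecutive rows, those meeting $A$ thus lie in an interval of length $2\theta_1/|\ep|$. For a small $\kappa_1=\kappa_1(c)$, Lemma \ref{windows} gives
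\[
m_N(A)\le m_N/2+CH/\theta_1 .
\]
We may assume $\theta\le\theta_1\le\eta_0$. Then every exit outside $A\cup\I$ has excess below $-\theta_1$, and hence
\begin{equation}\label{late}
m_N\le CH/\theta_1+2\pi_0/N .
\end{equation}

Suppose $\ep<0$. The exits in $\I$ contribute nothing to $G$ and contribute $|\ep|\pi_0$ to $H$. So \eqref{late} yields $G\le\theta m_N\le C\theta H/\theta_1\le C\kappa H$, which suffices.

Suppose $\ep>0$. Let $k$ be the least power of 4 with $k\ge3\kappa\omega/(cq\ep)$. As $\ep\to0$ we have $k\to\infty$ and $k/N\to0$. The rows of $\I$ are at most $\theta/\ep\le cqk/3$. Hence $\pi_0\le km_k$, and
\begin{equation}\label{gain}
G\le\ep\pi_0+\theta m_N\le C\kappa\omega\,m_k .
\end{equation}
If $\tau\in\I$ and $\tau\ge k$, then $J/\tau\le q/3$. By Lemma \ref{tilt} this has probability at most $Cm_k$. Every exit outside $\I$ is bad or lies in a row above $N$. Together with \eqref{late}, this gives
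\[
m_k([k,\infty))\le Cm_k/k+CH+m_N\le CH/\theta_1+(C/k+2k/N)m_k .
\]

It remains to account for the exits before time $k$. If $d\rho=1$, Lemma \ref{early}(b) and the last display give
\[
m_k\le C(\theta_1^{-1}+\sqrt k)H\le CH/\omega .
\]
If $d\rho<1$, note that good exits before time $k$ belong to $\I$, so there are at most $ck/3$ of them. Also $2^k\le\ep^{-1/2}$ when $\kappa$ is small. Lemma \ref{early}(a) with $\delta=c/2$ then gives
\[
m_k\le C(\theta_1^{-1}+2^k)H\le CH/\omega .
\]
In both cases \eqref{gain} yields $G\le C\kappa H$.

\medskip\noindent\emph{Away from the resonances.}
Now let $c>1/2$ or $|\ep|\ge\ep_0$. Take $\eta_0=1/8$ in the first case and $\eta_0=\min(1/8,\ep_0/3)$ in the second. No $l\beta$ with $1\le l\le1/\rho$ is within $2\eta_0$ of an integer. So good exits are at least $d_1+1$ apart in time, where $d_1=\lfloor1/\rho\rfloor+1$. Since $d_1\rho>1$, Lemma \ref{sparse} gives
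\[
G\le\theta m_1\le C\theta\,m_1(\U)\le C\theta H/\eta_0 .
\]
Decreasing $\kappa_c$ if necessary finishes the proof.
\end{proof}

\section{When Control of the FDR Fails}

In this section we assume
\begin{equation}\label{room}
\beta\ge\lfloor\rho\rfloor+1 .
\end{equation}
For $c<1/2$ this reads $\frac{1-c}{c}\alpha\le1$. For $c\ge1/2$ it holds whenever $\alpha\le1/2$.

\begin{theorem}\label{fail}
Under \eqref{room}, $SSS_t+$ does not control the FDR in each of the following cases.
\begin{enumerate}
\item[(i)] $\beta=b/a$ in lowest terms, and $t=1-u/b$ for an integer $u\ge a\lceil\rho\rceil/2$.
\item[(ii)] $\beta$ is irrational and $\theta>\lceil\rho\rceil/2$.
\item[(iii)] $\theta\ge C_c\omega$, where $C_c$ depends only on $c$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{tdc}
Let $c=1/2$ and $\alpha=a/b\le1/2$ in lowest terms, with $a\ge2$. Write $b\equiv\pm\ell\pmod a$ with $1\le\ell\le a/2$. Put $u_*=(a^2\ell)^{1/3}$ for the plus sign and $u_*=(a^3\ell)^{1/4}$ for the minus sign. There are absolute constants $\kappa,C>0$ such that $t=1-u/b$ controls the FDR if $u\le\kappa u_*$ and does not if $u\ge Cu_*$.
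\end{corollary}

\begin{corollary}\label{phase}
There is $\kappa>0$ such that $t=1-\kappa\alpha$ controls the FDR at every level $\alpha$ if and only if $c>1/2$.
\end{corollary}

\begin{proof}[Proof of the Corollaries]
In Corollary \ref{tdc} we have $\ep=\pm\ell/a$, $\theta=u/a$ and $u_*=a\omega$. In Corollary \ref{phase} we have $\theta=\kappa\rho$. If $c>1/2$ then $\omega=1$, while if $c\le1/2$ then $\omega$ takes arbitrarily small values subject to \eqref{room}. Now apply Theorems \ref{control} and \ref{fail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fail}]
By Lemma \ref{reduce}(b), we need a staircase with $E(e/J)>0$ that has no exit in row 0 and at most $\lfloor\rho\rfloor+1$ exits per row. Each $e_j$ is nondecreasing in $\theta$, so a staircase that works for one $\theta$ works for all larger ones.

Lemma \ref{periodic} supplies such a staircase in cases (i) and (ii). It follows that control fails for every $\beta$ satisfying \eqref{room} once $\theta\ge\lceil\rho\rceil/2+1$.

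Lemmas \ref{teeth} and \ref{stages} supply one when $\theta=B\omega$ and $0<|\ep|<\ep_1$, where $B$ and $\ep_1$ depend only on $c$. In all remaining cases $\omega$ is bounded below by a positive function of $c$, so the previous paragraph gives (iii).
\end{proof}

\section{Discussion}

For TDC with a large numerator $a$, the gap $1\le u<a$ of \cite{rk} contains both valid and invalid constants. Depending on $b$ modulo $a$, the transition has order between $a^{2/3}$ and $a$. A valid $u\ge1$ gives a strictly more powerful procedure, because it lowers $g_j$ whenever $jb\equiv1\pmod a$. For $a=2$, as at $\alpha=0.08$, Theorem \ref{fail}(i) shows that no constant improves on the +1. At a resonance, the reduction in Theorem \ref{control} leaves the procedure unchanged.

The attainable gain in power is small. By Theorem \ref{fail}, under \eqref{room} a valid constant lowers each $g_j$ by an amount bounded in terms of $c$ alone.

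Our results give the order of the transition but not its exact location. We have not computed $\kappa_c$, so Theorem \ref{control} does not certify a numerical value of $t$. We have also not shown that the valid constants form an interval, or treated failure when \eqref{room} does not hold.

\section*{Supplementary}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\
$z_i$ & Number of exits strictly before time $i$\\
$\tau,J,O,e$ & The last exit, and its row, rank and excess\\
$M_i$ & $X_i/i$\\
$\G_k$, $P_k$ & $\sigma(X_i:i\ge k)$, and $P(\,\cdot\mid\G_k)$\\
$\delta_0$ & $\min(c,q)/2$\\
$\Omega_k$ & $\{\tau<k,\ |M_i-c|\le\delta\text{ for all }i\ge k\}$, for the $\delta$ in use\\
$Y_i$, $y_i$ & $(d+1)X_i-i$ and $(d+1)z_i-i$\\
\hline
\end{tabular}
\end{center}

The path is in the region at time $i$ exactly when $Y_i\ge y_i$, and $Y_\tau=y_\tau$. The increment $y_{i+1}-y_i$ is $d$ if $i$ is an exit, and $-1$ otherwise. If $d\rho=1$, then $c=1/(d+1)$ and $Y$ is a centered random walk.

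We use the following standard facts.
\begin{enumerate}
\item[(F1)] Given $\G_k$, the steps $\xi_k,\dots,\xi_1$ are drawn without replacement from an urn with $X_k$ ones. Hoeffding's inequality applies to their sums \cite{hoe}. Also $M_i$ is a reverse martingale with $|M_{i-1}-M_i|\le1/(i-1)$, so the maximal inequalities of Azuma and Doob apply to it.
\item[(F2)] Stirling's formula gives the following local estimates. Let $M_k$ lie in a fixed compact subset of $(0,1)$, and let $1\le n\le3k/4$. Under $P_k$, every value of $X_k-X_{k-n}$ has probability at most $C/\sqrt n$. If $n\ge C_K$, every integer within $K\sqrt n$ of its mean has probability at least $1/(C_K\sqrt n)$. Unconditionally, for $i\ge1$,
\[
P(X_i=x)\le Ci^{-1/2}\exp\big(-(x-ci)^2/(Ci)\big).
\]
Also $P(X_i=x)\ge1/(C_K\sqrt{i+1})$ for integers $0\le x\le i$ with $|x-ci|\le K\sqrt{i+1}$.
\item[(F3)] The ballot theorem \cite{tak}: consider $n$ exchangeable integer steps, each at most 1, and an integer $s\ge1$. The probability that the partial sums first reach $s$ at step $n$ is $s/n$ times the probability that the total is $s$. (Zhang \cite{zh} uses such a formula to study knockoff+ under dependence.)
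\end{enumerate}
We also use one consequence of the monotonicity of $\gamma$.
\begin{enumerate}
\item[(F4)] On $\{\tau<k\}$, the exit in any column $x\le X_k$ is earlier than $k$. If the path, traced backward from time $k$, goes straight left to column $x$ and then straight down to that exit, then that exit is $\tau$.
\end{enumerate}

\section*{Lemmas for Theorem \ref{control}}

In this section the staircase is arbitrary. Its exits are divided in any way into good ones and a set $\U$ of bad ones, subject to good exits being at least $d+1$ apart in time. Here $1\le d\le\lfloor1/\rho\rfloor+1$.

\begin{lemma}\label{tilt}
For $N\ge2$ and $\delta>0$,
\[
P\big(|M_i-c|>\delta\text{ for some }i\ge\tau\vee N\big)\le\delta^{-2}m_N .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the maximum of $N$, $\tau$ and all $i$ with $|M_i-c|>\delta$. It is finite almost surely, and $\{\sigma=i\}\in\G_i$. For $i\ge2$,
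\[
E\big((\xi_1-c)(\xi_2-c)\mid\G_i\big)=(M_i-c)^2-\frac{M_i(1-M_i)}{i-1}.
\]
Integrating over $\{\sigma=i\}$ and summing over $i$ gives
\[
E(M_\sigma-c)^2\le E\frac1{4(\sigma-1)}\le E\frac1{\tau\vee N}\le m_N .
\]
On the event in the statement we have $|M_\sigma-c|>\delta$, so Markov's inequality applies.
\end{proof}

The next lemma is the main tool. It turns an estimate over one short stretch of time into a global one, with no loss for the number of stretches.

\begin{lemma}\label{local}
Let $0<\delta\le\delta_0$ and $\eta,\Lambda\ge0$. Let $S\ge1$ and $N\ge2S$ be integers, and let $A\subset[N,\infty)$. Suppose that for every $k\ge N$, on $\Omega_k$,
\begin{equation}\label{hyp}
P_k\big(\tau\in A\cap[k-2S,k-S)\big)\le\eta+\Lambda P_k\big(\tau\in\U\cap[k-2S,k)\big).
\end{equation}
Then
\[
m_N(A)\le C\Lambda\,m_N(\U)+\Big(C\sqrt\eta+\frac1{\delta^2N}\Big)m_N .
\]
\end{lemma}

\begin{proof}
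Fix $n\ge N$ and put $\pi=P(\tau<3n)$, $W_i=nM_i$ and $w_i=nz_i/i$. The path is in the region when $W_i\ge w_i$. On $i\ge n$, the reverse martingale $W$ has increments bounded by 1. For integers $\ell\ge1$ define
\begin{gather*}
\Delta_k(\ell)=\min\{w_i:n\vee(k-\ell^2)\le i\le k\}-W_k,\\
R(\ell)=\sum_{k=n}^{3n}P\big(\Omega_k,\ \Delta_k(\ell)\le\ell\big).
\end{gather*}
We first prove the following bound on the time spent near the region:
\begin{equation}\label{occ}
R(\ell)\le C\ell^2\pi .
\end{equation}
Trivially $R(\ell)\le3n\pi$, which settles the case $\ell^2\ge n/4$. So let $\ell^2<n/4$. Fix an integer $K\ge1$ with
\[
\sum_{s\ge K}(s+1)^2\exp(-(s-1)^2/2)\le1/2 .
\]

The terms with $k>3n-\ell^2$ contribute at most $\ell^2\pi$. For any other $k$, put $k'=k+\ell^2$ and let $i$ attain the minimum in $\Delta_k(\ell)$. This index is deterministic, and $\ell^2\le k'-i\le2\ell^2$. Note that $\Omega_k\subset\Omega_{k'}$. We split according to the value of $w_i-W_{k'}$.

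On $\Omega_{k'}\cap\{w_i-W_{k'}\le K\ell\}$, (F2) gives $P_{k'}(W_i\ge w_i)\ge1/C$, provided $\ell\ge\ell_0(c)$. So this event has probability at most $CP(k'-2\ell^2\le\tau<k')$. These bounds sum over $k$ to at most $C\ell^2\pi$.

Now suppose $s\ell<w_i-W_{k'}\le(s+1)\ell$ for an integer $s\ge K$. Then $\Delta_{k'}((s+1)\ell)\le(s+1)\ell$. Moreover, $\Delta_k(\ell)\le\ell$ forces $W_k-W_{k'}\ge(s-1)\ell$. By Azuma's inequality this has conditional probability at most $\exp(-(s-1)^2/2)$.

Altogether, for all $\ell\ge\ell_0$,
\[
R(\ell)\le C\ell^2\pi+\sum_{s\ge K}\exp(-(s-1)^2/2)\,R((s+1)\ell).
\]
The finite number $R^*=\sup_{\ell\ge\ell_0}R(\ell)/\ell^2$ therefore satisfies $R^*\le C\pi+R^*/2$. As $R$ is nondecreasing, \eqref{occ} follows for every $\ell\ge1$.

Next let $A_n=A\cap[n,2n)$ and $\ell=\lceil\sqrt{2S}\rceil$. Put
\[
f_k=P_k\big(\tau\in A_n\cap[k-2S,k-S)\big),\qquad u_k=P_k\big(\tau\in\U\cap[k-2S,k)\big).
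\]
Let $s$ be the least nonnegative integer with $\Delta_k(\ell)\le(s+1)\ell$. Azuma's maximal inequality gives $f_k\le\exp(-s^2/2)$. Combining this with \eqref{hyp}, on $\Omega_k$ we have
\[
f_k\le\Lambda u_k+\sqrt\eta\exp(-s^2/4).
\]

Let $\Omega=\{|M_i-c|\le\delta\text{ for all }i\ge\tau\vee N\}$. On $\Omega\cap\{\tau\in A_n\}$, the event $\Omega_k$ occurs for each of the $S$ indices $k\in(\tau+S,\tau+2S]$, and these lie in $[n,3n]$. Therefore, by \eqref{occ},
\begin{align*}
P(\Omega,\ \tau\in A_n)&\le\frac1S\sum_{k=n}^{3n}E(f_k;\Omega_k)\\
&\le2\Lambda P(\tau\in\U,\ \tau<3n)+\frac{\sqrt\eta}S\sum_{s\ge0}\exp(-s^2/4)R((s+1)\ell)\\
&\le2\Lambda P(\tau\in\U,\ \tau<3n)+C\sqrt\eta\,P(\tau<3n).
\end{align*}

On $\Omega\cap\{\tau\in A_n\}$ we have $J\ge qn/2$. Multiply by $2/(qn)$ and sum over $n=N,2N,4N,\dots$, using $\sum_n1\{\tau<3n\}/n\le6/(J\vee N)$. This bounds the contribution of $\Omega$ to $m_N(A)$. By Lemma \ref{tilt}, its complement contributes at most $m_N/(\delta^2N)$.
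\end{proof}

Call $i<k$ a \emph{$k$-record} if $y_i<y_{i'}$ for all $i<i'\le k$. The function
\[
\underline y_i=\min_{i\le i'\le k}y_{i'}
\]
is nondecreasing in $i$. It increases from $i$ to $i+1$ exactly when $i$ is a $k$-record. In that case $\underline y_i=y_i$, and the increase is at most $d$.

\begin{lemma}\label{record}
Let $i<k-d-1$ be a $k$-record. On $\{\tau<k,\ Y_k<y_i\}$,
\[
P_k\big(\tau\in\U\cap[i,i+d]\big)\ge\frac{y_i-Y_k}{(d+1)(k-i)}\,P_k\big(Y_{i+d+1}=Y_i=y_i\big).
\]
\end{lemma}

\begin{proof}
Since $y_{i+1}>y_i$, the time $i$ is an exit, say $(x,\gamma_x)$. Since $y_{i+d+1}>y_i$, the next exit lies in $[i+1,i+d]$. One of these two exits is bad.

Traced backward, $Y$ has exchangeable steps in $\{1,-d\}$. By (F3), it first reaches $y_i$ at time $i+d+1$ with probability at least
\[
\frac{y_i-Y_k}{k-i}\,P_k(Y_{i+d+1}=y_i).
\]
On this event $\tau<i+d+1$, because $i$ is a record. The path is then at $(x+1,\gamma_x+d)$. Given also that $Y_i=y_i$, its next $d+1$ backward steps contain one left step, in a uniform position. If that step comes first, then $\tau=i$. If it comes last, then $\tau$ is the next exit. The Markov property gives the claim.
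\end{proof}

\begin{lemma}\label{early}
(a) Let $k\ge2$ and $\delta>0$. If at most $(c-\delta)k$ good exits precede time $k$, then
\[
m_k\le m_k([k,\infty))+2^km_k(\U)+m_k/(\delta^2k).
\]
(b) If $d\rho=1$ and $k\ge C$ is a power of 4, then
\[
m_k\le Cm_k([k,\infty))+C\sqrt k\,m_k(\U).
\]
\end{lemma}

\begin{proof}
In both parts we use $m_k=m_k([k,\infty))+P(\tau<k)/k$.

(a) On $\{\tau<k,\ M_k\ge c-\delta\}$, one of the exits in columns $0,\dots,X_k$ is bad. By (F4) it equals $\tau$ with conditional probability at least $2^{-k}$. Together with Lemma \ref{tilt}, this gives
\[
P(\tau<k)\le2^kP(\tau\in\U,\ \tau<k)+\delta^{-2}m_k .
\]

(b) Let $F=\{\tau<3k,\ |Y_{3k}|\le K\sqrt k\}$. By Lemma \ref{tilt} we can fix $K=K(c)$ so that $P(\tau<k)\le P(F)+km_k/2$. It suffices to show that, on $F$,
\begin{equation}\label{either}
P_{3k}(\tau\ge k)+\sqrt k\,P_{3k}(\tau\in\U)\ge1/C .
\end{equation}
Indeed, integrating over $F$ then gives $P(F)/k\le Cm_k([k,\infty))+C\sqrt k\,m_k(\U)$.

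If $y_i<\sqrt k$ for some $i\in[k,2k]$, then $P_{3k}(Y_i\ge y_i)\ge1/C$ by (F2), and \eqref{either} holds.

Otherwise, define $\underline y$ with endpoint $2k$, so that $\underline y_k\ge\sqrt k$. Let $l\ge0$ be least with $\underline y_{4^l}\ge2^l$. If $l=0$, then $0$ is a $2k$-record and $y_0=0$. If $l\ge1$, then $\underline y$ crosses $[2^{l-1},2^l]$ between times $4^{l-1}$ and $4^l$. This produces at least $2^{l-1}/d$ records $i\in[4^{l-1},4^l)$ with $-d\le y_i\le2^l$. In either case there is a set $\mathcal R\subset[0,k)$ of $2k$-records with
\[
-d\le y_i\le2\sqrt i\quad(i\in\mathcal R),\qquad\sum_{i\in\mathcal R}(i+1)^{-1/2}\ge\frac1{2d}.
\]

On $F$, the event $Y_{2k}\in[-2\sqrt k,-\sqrt k]$ has conditional probability at least $1/C$. Suppose it occurs, with $Y_{2k}=s$. If $\tau\ge2k$, it counts towards the first term of \eqref{either}. So suppose $\tau<2k$. For $i\in\mathcal R$, (F2) gives
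\begin{align*}
P_{2k}(Y_{i+d+1}=Y_i=y_i)&=\frac{P(Y_i=y_i)\,P(Y_{d+1}=0)\,P(Y_{2k-i-d-1}=s-y_i)}{P(Y_{2k}=s)}\\
&\ge\frac1{C\sqrt{i+1}} .
\end{align*}
Sum Lemma \ref{record} over $\mathcal R$. Each exit is counted at most $d+1$ times, so $P_{2k}(\tau\in\U)\ge1/(C\sqrt k)$. This proves \eqref{either}.
\end{proof}

\begin{lemma}\label{sparse}
If $d\rho>1$, then $m_1\le Cm_1(\U)$.
\end{lemma}

\begin{proof}
Choose $0<\delta\le\delta_0$ with $c-2\delta\ge1/(d+1)$. Let $S$ be a large integer, $N=\lceil4S/\delta_0\rceil$ and $A=[N,\infty)$. We verify \eqref{hyp} with
\[
\Lambda=(2/\delta_0)^{2S},\qquad\eta=S\exp(-2\delta^2S).
\]

On $\Omega_k$, each of the first $2S$ backward steps takes a prescribed direction with conditional probability at least $\delta_0/2$. If $[k-2S,k)$ contains a bad exit in a column $x\le X_k$, then by (F4) the right side of \eqref{hyp} is at least 1.

Suppose there is no such exit, and $\tau=k-l$ with $S<l\le2S$. The exits in columns $X_\tau,\dots,X_k$ lie in $[\tau,k)$ and are all good. Hence
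\[
X_k-X_{k-l}<l/(d+1)\le l(M_k-\delta).
\]
By Hoeffding's inequality, the probability that this holds for some such $l$ is at most $\eta$.

For a large $S=S(c)$, Lemma \ref{local} now gives $m_N(A)\le Cm_N(\U)+m_N/4$. At most $N/(d+1)+1\le(c-\delta)N$ good exits precede $N$. So Lemma \ref{early}(a) yields $m_N\le Cm_N(\U)$. Finally, $m_1\le Nm_N$ and $m_N(\U)\le m_1(\U)$.
\end{proof}

\begin{lemma}\label{windows}
There is $\kappa_0=\kappa_0(c)>0$ such that the following holds for $N\ge C$. Let $A\subset[N,\infty)$ be a set of exits in distinct rows. Suppose that among any $N$ consecutive rows, those meeting $A$ lie in an interval of length $w$.

(a) If $w\le\kappa_0N^{1/2}$, then $m_N(A)\le m_N/2$.

(b) If $d\rho=1$ and $w\le\kappa_0N^{3/4}$, then $m_N(A)\le m_N/2+CN^{1/4}m_N(\U)$.
\end{lemma}

\begin{proof}
(a) Take $S=\lfloor N/8\rfloor$ and $\delta=\delta_0$. The interval $[k-2S,k-S)$ contains at most $w+1$ exits of $A$. On $\Omega_k$, each has conditional probability at most $C/\sqrt N$ by (F2). Apply Lemma \ref{local} with $\Lambda=0$ and $\eta=C(w+1)/\sqrt N$.

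(b) Put $L=\lceil N^{1/4}\rceil$ and $\delta=1/L$, so that $1/(\delta^2N)\to0$ as $N\to\infty$. We have
\[
Y_i-Y_k=(d+1)\big[i(M_i-M_k)-(k-i)(M_k-c)\big].
\]
Let $Z$ be the oscillation of $Y$ over a given subinterval of $[0,k]$ of length at most $5L^2$. By Doob's inequality and exchangeability,
\begin{equation}\label{osc}
E(Z\mid\G_k)\le CL\quad\text{on }\Omega_k,\text{ for }k\ge N.
\end{equation}
Let $K$ be a constant, to be fixed below. Call an exit $i\in A$ \emph{steep} if
\[
y_{i'}\ge y_i+(K+2)L\quad\text{for all }i'\in[i+L^2,i+4L^2],
\]
and \emph{flat} otherwise. We apply Lemma \ref{local} to the two classes at different time scales.

\medskip\noindent\emph{Steep exits.}
Take $S=2L^2$ and work on $\Omega_k$. If no steep $i\in[k-2S,k-S)$ has $|y_i-Y_k|\le KL$, then \eqref{osc} bounds the left side of \eqref{hyp} by $C/K$.

Otherwise fix such an $i$, and define $\underline y$ with endpoint $k$. Then $\underline y_i\le y_i$ and $\underline y_{k-L^2}\ge y_i+(K+2)L$. So at least $L/d-1$ of the $k$-records $i'\in[i,k-L^2)$ have $(K+1)L\le y_{i'}-y_i\le(K+2)L$. Each of them satisfies
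\[
L\le y_{i'}-Y_k\le(2K+2)L,\qquad L^2<k-i'\le4L^2 .
\]
By (F2), $P_k(Y_{i'+d+1}=y_{i'})\ge1/(C_KL)$. Given this event, $Y_{i'}=y_{i'}$ has probability at least $1/C$. Lemma \ref{record} thus gives a lower bound $1/(C_KL^2)$ for each record. Summing over the records,
\[
P_k\big(\tau\in\U\cap[k-2S,k)\big)\ge1/(C_KL).
\]

So \eqref{hyp} holds with $\eta=C/K$ and $\Lambda=C_KL$. For a large $K=K(c)$, which we now fix, the steep exits contribute at most $m_N/4+CLm_N(\U)$.

\medskip\noindent\emph{Flat exits.}
Take $S=\lfloor N/8\rfloor$. Each flat exit $i$ has a partner $i'\in[i+L^2,i+4L^2]$ with $y_{i'}<y_i+(K+2)L$. The function $j(i)=i-z_i$ is nondecreasing and equals the row at each exit. Since $y_i=di-(d+1)j(i)$, we get $j(i+4L^2)-j(i)\ge L^2/C$ for flat $i$ and large $N$.

The rows of the flat exits in $[k-2S,k-S)$ lie in an interval of length $w$. These exits can therefore be covered by $C(w/L^2+1)$ intervals $[s,s+L^2)$, each starting at one of them.

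Fix one such interval. Let $i$ be the flat exit in it with the smallest $y_i$, and let $i'$ be its partner. Let $Z$ be the oscillation of $Y$ over $[s,s+5L^2]$. If $\tau$ is a flat exit in $[s,s+L^2)$, then $Y_\tau\ge y_i$. Also $i'>\tau$, so $Y_{i'}<y_i+(K+2)L$. Hence
\[
y_i-Z\le Y_{s+5L^2}\le y_i+(K+2)L+Z .
\]
Condition on $\G_k$ and on the steps in $(s,s+5L^2]$, which determine $Z$. The steps in $(s+5L^2,k]$ are then a sample of size at least $S/2$ from the rest of the urn. On $\Omega_k$, (F2) shows that each value of $Y_{s+5L^2}$ has probability at most $C/\sqrt N$. By \eqref{osc}, the displayed event has $P_k$-probability at most $CL/\sqrt N$.

So \eqref{hyp} holds with $\Lambda=0$ and
\[
\eta=C\Big(\frac w{L^2}+1\Big)\frac L{\sqrt N}\le C(\kappa_0+N^{-1/4}).
\]
For small $\kappa_0$ and large $N$, the flat exits contribute at most $m_N/4$.
\end{proof}

\section*{Lemmas for Theorem \ref{fail}}

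We specify each staircase by the number of exits in every row. Call it a \emph{witness} if it has no exit in row 0, has at most $\lfloor\rho\rfloor+1$ exits per row, and satisfies $E(e/J)>0$. In each construction $\lim z_i/i>c$, so $\tau$ is finite almost surely. For an exit $i$, the Markov property gives
\begin{equation}\label{ph}
P(\tau=i)=P(X_i=z_i)\,h_i,\qquad h_i=P\big(X_l<z_{i+l}-z_i\text{ for all }l\ge1\big).
\end{equation}

\begin{lemma}\label{periodic}
A witness exists in cases (i) and (ii) of Theorem \ref{fail}.
\end{lemma}

\begin{proof}
Let $r=\lceil\rho\rceil$. Let $p$ be a large prime, which in case (i) does not divide $a$. Since $\theta-e_j$ is the fractional part of $\theta-\beta j$, the averages of $e_j,e_{j+p},e_{j+2p},\dots$ converge, uniformly in $j$, to a limit $\bar e$. In case (i), $\bar e=u/a-(a-1)/(2a)$. In case (ii), $\bar e=\theta-1/2$ by equidistribution. In both cases $\bar e>(r-1)/2$.

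Put $r$ exits in every row $j\ge j_0$. If $\rho$ is an integer, add an extra exit at the end of each such row divisible by $p$. Then $z_i=c'(i-j_0)+O(1)$ for $i\ge j_0$, with $c'>c$.

Keep $p$ fixed and let $j_0\to\infty$. Since $\tau\ge j_0$, the strong law gives $z_\tau/\tau=M_\tau\to c$ in probability. Hence $J/j_0$ converges in probability to a constant $\lambda\ge1$, and
\[
j_0E(e/J)=\lambda^{-1}(Ee_J-EO)+o(1).
\]

Where $z_i/i\to c$, a bounded change in $i$ changes $P(X_i=z_i)$ by a factor $1+o(1)$. Also $h_i$ is unchanged when an exit is shifted by $p$ rows. By \eqref{ph}, the total variation distance between the laws of $J$ and $J+p$ tends to 0. Therefore $Ee_J\to\bar e$.

For the exit in column $x$, $h_i$ is a nonincreasing function of the sequence $(\gamma_{x+l}-\gamma_x)_{l\ge1}$. Within a row, $h_i$ is thus nonincreasing in the rank. So, given that $\tau$ is not extra, its mean rank is at most $(r-1)/2+o(1)$.

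The $l$ rows that follow an extra exit contain $rl+\lfloor l/p\rfloor$ exits, the fewest possible. So $h_i$ at an extra exit is at most its value at the last exit of any row. Comparing with the next $p-1$ rows shows that $\tau$ is extra with probability at most $1/p+o(1)$.

Hence $EO\le(r-1)/2+r/p+o(1)$. It remains to take $p$, and then $j_0$, large.
\end{proof}

In the last two lemmas $\theta=B\omega$. We take $B\ge1$ large and then $|\ep|>0$ sufficiently small. The constants $C$ do not depend on $B$. For multiples $j$ of $d$, recall that $e_j$ is the largest number that is at most $\theta$ and congruent to $j\ep$ modulo 1.

\begin{lemma}\label{teeth}
If $d\rho<1$, a witness exists.
\end{lemma}

\begin{proof}
Suppose $\ep>0$. Put one exit in each of the rows $d,2d,3d,\dots$, and let $w=\theta/\ep=B\log(1/\ep)$. Then $e/J\ge\ep$ when $J\le w$, and $e/J\ge-1$ always. We have $z_i\ge i/(d+1)-1$ and $c<1/(d+1)$. So Hoeffding's inequality gives $P(J>w)\le C\exp(-w/C)$. For large $B$ this is $o(\ep)$, and $E(e/J)>0$.

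Suppose $\ep<0$. Put $\nu=1/|\ep|$ and $n=\lceil\rho\nu+\sqrt\nu\rceil$. For $l\ge1$, let $j_l$ be the least multiple of $d$ that is at least $(l-\theta)\nu$. Put one exit, labelled $(l,s)$, in each row $j_l+ds$ with $0\le s<n$. These groups of rows do not overlap, because $d\rho<1$. The exit $(l,s)$ has excess at least $\theta-d(s+1)/\nu$.

This exit has column $x=(l-1)n+s$, row $j=j_l+ds$ and time $i\asymp ln$. Moreover,
\[
\frac{x-ci}q=x-\rho j=(n-\rho\nu)(l-l_s)+O(1),
\]
where
\[
l_s=\frac{n-(1-d\rho)s-\rho\theta\nu}{n-\rho\nu}\asymp\sqrt n .
\]
By (F2),
\begin{equation}\label{visit}
P(X_i=z_i)\le C(ln)^{-1/2}\exp\big(-(l-l_s)^2/(Cl)\big).
\end{equation}

The exit $(l+1,0)$ comes at most $Cn$ steps later, and its value of $x-ci$ is smaller by at least $s/C-C\sqrt n$. The path must be outside the region at that time. So Hoeffding's inequality gives $h_i\le C\exp(-s^2/(Cn))$.

Let $s(\tau)$ be the second label of $\tau$. The sum $\sum_ll^{-3/2}\exp(-(l-l_s)^2/(Cl))$ is at most $C/l_s$. Hence \eqref{ph} gives
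\[
E\Big(\frac{s(\tau)+1}J\Big)\le\frac C{n^2}\sum_{s\ge0}(s+1)\exp\big(-s^2/(Cn)\big)\le\frac Cn .
\]
Summing \eqref{visit} over $l>C\sqrt n$ and all $s$ shows that $J\le Cn^{3/2}$ with probability at least $1/2$. Therefore
\[
E(e/J)\ge\theta n^{-3/2}/C-Cn^{-2}.
\]
Since $\theta=B\nu^{-1/2}$ and $n\asymp\nu$, this is positive for large $B$.
\end{proof}

\begin{lemma}\label{stages}
If $d\rho=1$, a witness exists.
\end{lemma}

\begin{proof}
If $\ep>0$, consider the multiples $j$ of $d$ with $\theta/2\le j\ep\le\theta$. If $\ep<0$, consider those with $1-\theta\le j|\ep|\le1-\theta/2$. All of these rows have $e_j\ge\theta/2$. Let $j_0$ be the first and $w$ their number, so that $w\asymp\theta/|\ep|$ and $w\le2j_0$. We have $j_0\asymp\theta/\ep$ in the first case and $j_0\asymp1/|\ep|$ in the second.

Let $n=\lceil\sqrt{j_0}\rceil$, and let $s_0$ be the largest integer with $3n2^{s_0}\le w$. By \eqref{omega}, in both cases
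\begin{equation}\label{scales}
\theta\,2^{s_0}\ge B^{3/2}/C,\qquad\sqrt n/C\le2^{s_0}\le n .
\end{equation}

A \emph{cycle of length $r$} consists of one exit in each of $r$ consecutive multiples of $d$, followed by an extra exit. The extra exit is placed $d-1$ rows above the last multiple, so it shares a row only when $d=1$. The staircase has three parts.
\begin{enumerate}
\item Put one exit in each of the last $j_0/d-s_0n$ multiples of $d$ below $j_0$.
\item Starting at row $j_0$, run through the stages $s=-s_0,\dots,s_0$. Stage $s$ consists of $n$ cycles of length $r_s=2^{s_0-|s|}$.
\item Continue forever with cycles of length 1.
\end{enumerate}
The stages use at most $3n2^{s_0}\le w$ multiples of $d$. So their exits, apart from the extra ones, have excess at least $\theta/2$. Every exit has excess at least $-2$.

The first stage starts at $y_i=-ds_0n$, and each cycle raises $y$ by $d$. During stage $s$ we therefore have $i\asymp n^2$ and $y_i=dsn+O(n)$. By (F2),
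\[
P(X_i=z_i)\le Cn^{-1}\exp(-s^2/C).
\]
After the last stage $y$ grows linearly. Apply Hoeffding's inequality at the start of the first stage and at every time after the last. It shows that $\tau$ lies outside the stages with probability at most $Cn^2\exp(-s_0^2/C)$. By \eqref{scales}, this is $o(n^{-3})$.

We claim that $h_i\le C/r$ for the exits of stage $s$, where $r=r_s$. We may assume that $r$ is large. Since $r\le n$, the $r^2$ steps after time $i$ only meet cycles of length at least $r/2$. Thus, for a constant $C_1\ge2d$ depending only on $c$,
\[
h_i\le P(Z_l>0\text{ for all }l\le r^2),\qquad Z_l=C_1+C_1l/r-Y_l .
\]
The walk $Z$ has drift $C_1/r$ and step variance $d$. So $\exp(-\lambda Z_l)$ is a martingale for some $0<\lambda\le C/r$. The steps of $Z$ are at least $-d$, and optional stopping gives
\[
P(Z_l>0\text{ for all }l)\le1-\exp(-\lambda(C_1+d))\le C/r .
\]
Doob's inequality for the reverse martingale $Y_l/l$ gives
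\[
P(Z_l>0\text{ for all }l\ge r^2)\ge1-d/C_1^2\ge1/2 .
\]
Positivity of $Z$ up to time $r^2$ and positivity from then on are both decreasing events in $(\xi_l)$. They are positively correlated by Harris' inequality \cite{har}, and the claim follows.

Each stage has $n$ extra exits. By \eqref{ph}, the probability that $\tau$ is an extra exit of some stage is at most
\[
C\sum_s2^{|s|-s_0}\exp(-s^2/C)\le C2^{-s_0}.
\]
Since $J\asymp j_0$ within the stages, and $2^{-s_0}/j_0\ge n^{-3}$, we conclude that
\[
E(e/J)\ge\frac1{j_0}\Big(\frac\theta C-C2^{-s_0}\Big).
\]
By \eqref{scales}, this is positive for large $B$.
\end{proof}

\end{document}
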